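\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\cG}{\mathcal G}
\newcommand{\start}{\mathsf S}
\newcommand{\pred}[1]{\langle #1\rangle}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Distributional Learning of Graph Languages Is Polynomial\\ Exactly under Logarithmic Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional learners for graph languages enumerate the ways of cutting an example along a small interface, and a degree bound is imposed to keep this enumeration short. We determine which restriction is really needed.

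Let $\cG$ be any class of graphs, and consider fixed-interface clause systems with the finite context property that generate labelings of members of $\cG$. The label alphabet is part of the input. We prove that these systems are learnable in polynomial time for every fixed clause width, from a characteristic sample and membership and equivalence queries, if and only if $\cG$ is logarithmically separable. This means that deleting boundedly many vertices from an $N$-vertex member of bounded treewidth leaves $O(\log N)$ components. The same condition characterizes the learnability of c-deterministic systems from queries alone.

The lower bound is unconditional. It holds for randomized learners with unlimited computing power whose hypotheses are arbitrary fixed-interface clause systems. If local pseudorandom generators of polynomial stretch exist, it extends to polynomial-time learners with any efficiently evaluable hypotheses.

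For connected graphs of maximum degree $\Delta$, our learner takes $2^{O(\Delta)}$ times polynomial time. Among learners with hypotheses of bounded width, this factor cannot be improved to $2^{o(\Delta)}$, even for trees with four vertex labels. Without connectivity, polynomial learning fails already at degree two.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A distributional learner cuts its examples into contexts and substructures, and builds a grammar from the way these parts recombine. Since the work of Clark and Eyraud~\cite{CE} on context-free languages, the method has been applied to many formalisms. Its efficiency rests on being able to list the relevant parts of an example in polynomial time~\cite{Yos,KY}. When there are too many parts, the standard algorithms become slow. This does not show that learning is hard, because only a few parts are needed and a learner might locate them by queries.

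The issue is especially visible for graphs. Hyperedge replacement grammars~\cite{DKH} and formal graph systems~\cite{USM} compose graphs along interfaces, and a single vertex of degree $\Delta$ can be the interface of $2^\Delta$ different cuts. Hara and Shoudai~\cite{HS} studied query learning of c-deterministic regular formal graph systems. Shoudai, Matsumoto and Suzuki~\cite{SMS} learned regular formal graph systems with the finite context property, under bounds on both degree and treewidth. Recently, Shoudai, Matsumoto, Suzuki and Uchida~\cite{SMSU} extended this result to fixed-interface clause systems, in which variables may be repeated. A stated purpose of their formulation is to isolate the restrictions on which efficient learning depends. They dropped the explicit treewidth assumption and kept the degree bound.

The aim of this paper is to find the exact restriction. It is a condition that Lautemann~\cite{Lau} introduced as sufficient for polynomial-time parsing: deleting boundedly many vertices should leave only logarithmically many components. We show that, for every class of underlying graphs, this condition is necessary and sufficient for polynomial-time learning (Theorem~\ref{thm:main}). Efficiency here refers to the total time needed to identify the target with membership and equivalence queries.

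There are three contributions. First, we give one learner that is polynomial on every logarithmically separable class. These classes include the $3$-connected planar graphs and the Hamiltonian graphs, on which the enumeration of~\cite{SMSU} can be exponential. Second, and mainly, we prove an unconditional lower bound on every other class. The same construction shows that the exponential dependence on the degree is optimal over a fixed alphabet (Theorem~\ref{thm:degree}). Third, under a standard cryptographic assumption, no change of hypothesis representation moves the boundary (Theorem~\ref{thm:crypto}). The hard targets are easy to parse, so these bounds do not come from the hardness of graph parsing.

The lower bound uses the fact that the components around an interface are unordered. We store many copies of each of a few values in these components. The target processes the components in secret groups, and checks that the copies within each group agree. It can thus read each value several times while generating each component once. A learner that makes two copies disagree is rejected unless it has guessed much of the secret. The target is therefore indistinguishable from a language in which \emph{all} copies must agree, and we arrange that this language has no small clause system.

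Several ingredients come from earlier work. Our learner combines predicates indexed by contexts~\cite{Cla,SY,SMSU} with the error tracing of Shapiro~\cite{Sha} and Angluin~\cite{AngCFG}. To these it adds a filter that keeps counterexamples parsable. Repeating an input so that an automaton can reread it is due to Pitt and Warmuth~\cite{PW}. Angluin and Kharitonov~\cite{AK} made membership queries useless by means of signatures, whose role is taken here by the secret groups. The difficulty caused by an unknown reading order was studied for decision diagrams by Gavald\`a and Guijarro~\cite{GG}. Answering queries according to a language with no small representation follows~\cite{AngNeg,HPRW}, and our size bound adapts the rectangle method for decomposable circuits~\cite{BCMS} to clauses with repeated variables.

Section~\ref{sec:preliminaries} defines separability and clause systems, and Section~\ref{sec:model} describes the learning model. Section~\ref{sec:main} states the characterization, gives the learner, and proves the lower bounds.

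\section{Preliminaries}\label{sec:preliminaries}

Graphs are finite, simple and undirected, with vertex and edge labels from a finite alphabet $\Sigma$. The \emph{shape} of a graph is obtained by erasing its labels. We write $|G|$ for the number of vertices of $G$ and $[r]$ for $\{1,\ldots,r\}$. Logarithms have base two.

\subsection{Graphs with interfaces and separability}

\begin{definition}[Fragment and composition]
A \emph{fragment} is a graph with an ordered list of distinct vertices, its \emph{interface}. The length of the list is the \emph{rank}, and the other vertices form the \emph{interior}. A graph is a fragment of rank zero. Fragments are considered up to isomorphisms that preserve labels and interfaces.

For fragments $C$ and $K$ of equal rank, the graph $C\odot K$ is obtained from their disjoint union by identifying corresponding interface vertices and merging parallel edges. It is undefined if identified vertices or merged edges have different labels.
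\end{definition}

\begin{definition}[Separability]\label{def:sep}
Let $\sep_k(G)$ be the largest number of components of $G-B$ over all sets $B$ of at most $k$ vertices. A class $\cG$ of shapes is \emph{logarithmically separable} if for every $k\ge1$ there is a constant $c_k$ such that
\[
\sep_k(G)\le c_k\log(|G|+2)\qquad\text{for all $G\in\cG$ of treewidth less than $k$.}
\]
\end{definition}

\begin{definition}[Cut]
A \emph{cut} of $G$ is a pair $(\beta,U)$, where $\beta$ is a list of distinct vertices and $U$ is a union of components of $G-\beta$. Its \emph{inner fragment} is the subgraph induced by $\beta\cup U$. Its \emph{outer fragment} is obtained from $G$ by deleting $U$ and all edges within $\beta$. Both have interface $\beta$, and their composition is $G$.

The set $\Sub_k(G)$ consists of the fragments obtained from inner fragments of rank at most $k$ by deleting any set of edges within the interface. For a set $D$ of graphs, $\Sub_k(D)=\bigcup_{G\in D}\Sub_k(G)$.
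\end{definition}

\begin{lemma}\label{lem:sub}
We have $|\Sub_k(G)|\le(|G|+1)^k\,2^{k^2+\sep_k(G)}$. If $G\cong C\odot K$ and the rank of $C$ is at most $k$, then $C,K\in\Sub_k(G)$.
\end{lemma}

\begin{proof}
For the bound, count the choices of $\beta$, of the components, and of the deleted edges. In $C\odot K$ no edge joins the two interiors. Each interior is thus a union of components of the graph minus the interface, and all edges incident with it belong to its own fragment.
\end{proof}

\subsection{Fixed-interface clause systems}

We use the formalism of~\cite{SMSU}, writing a star pattern simply as its variable.

\begin{definition}[Clause system]
A \emph{pattern} $H$ is a fragment with hyperedges $h_1,\ldots,h_\ell$. Each $h_i$ has a list of distinct vertices, its \emph{ports}, and carries a variable $x_i$ whose rank is the number of ports. A substitution $\theta$ maps variables to fragments of the same rank. The fragment $H\theta$ is obtained by replacing each $h_i$ with a fresh copy of $\theta(x_i)$, glued to the ports as in the definition of $\odot$. It keeps the interface of $H$.

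A \emph{clause} has the form
\[
q(H)\leftarrow q_1(x_1),\ldots,q_\ell(x_\ell),
\]
where $q,q_1,\ldots,q_\ell$ are predicates of the appropriate ranks. A variable may be repeated, also with different predicates. A \emph{fixed-interface clause system} (FICS) $\Gamma$ is a finite set of clauses with a start predicate of rank zero. It has \emph{width} $k$ if every head pattern has at most $k$ vertices and at most $k$ hyperedges. Its size $\|\Gamma\|$ is the total number of atoms, vertices, edges and ports in its clauses.
\end{definition}

\begin{definition}[Derivation]
A \emph{derivation} of an atom $q(K)$ is a finite tree. Its root carries a clause as above and a substitution $\theta$ with $H\theta\cong K$, and its $i$-th subtree is a derivation of $q_i(\theta(x_i))$. Let $L(q)$ be the set of all $K$ for which $q(K)$ has a derivation. The language $L(\Gamma)$ is this set for the start predicate. The system is \emph{over} $\cG$ if the shape of every member of $L(\Gamma)$ belongs to $\cG$.
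\end{definition}

Each node in a derivation of a graph $G$ determines a copy of its fragment inside $G$. The vertices that come from its head pattern form the \emph{frame} of the node. The interior of the node is the disjoint union of its non-interface frame vertices and the interiors of its children. The \emph{complement} of the node is obtained from $G$ by deleting the interior and the edges of its fragment, and has the same interface. Composing the complement with the fragment gives $G$.

The frames form a tree decomposition of $G$. Hence a system of width $k$ generates only graphs of treewidth less than $k$. This explains the treewidth condition in Definition~\ref{def:sep}.

\begin{definition}[Contexts]\label{def:context}
Assume that every non-start predicate of $\Gamma$ occurs in a derivation of a member of $L(\Gamma)$. A fragment $C$ is a \emph{context} of $q$ if
\[
L(q)=\{K\mid C\odot K\text{ is defined and belongs to }L(\Gamma)\}.
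\]
The system has the \emph{finite context property} (FCP) if every predicate has a context. It is \emph{c-deterministic} if, in every derivation of a member of $L(\Gamma)$, the complement of each node is a context of the predicate of that node. A finite set $D\subseteq L(\Gamma)$ is \emph{characteristic} if every non-start predicate has a context $C$ with $C\odot K\in D$ for some $K$.
\end{definition}

\begin{remark}
The empty graph $G_\emptyset$ is always a context of the start predicate. Every c-deterministic system has the FCP; the notion goes back to~\cite{SY}. The FCP and characteristic samples are those of~\cite{SMSU}. As in the proofs there, a context of $q$ is required to compose with all members of $L(q)$. The bounded systems of~\cite{SMSU} have bounded width, since their head frames come from a fixed finite family.
\end{remark}

\section{Learning Model}\label{sec:model}

A bound on update time alone does not limit the total work of a learner, which can spread an exhaustive search over many updates~\cite{Pitt}. We therefore measure total resources, in Angluin's query model~\cite{AngDFA}. The width is fixed, while the number of clauses is unrestricted.

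\begin{definition}[Learner and teacher]
Let $\Gamma_*$ be the target and $L_*=L(\Gamma_*)$. A learner receives $\Sigma$ and a finite sample $D\subseteq L_*$. A \emph{membership query} asks whether a graph belongs to $L_*$. An \emph{equivalence query} proposes an FICS $\Gamma$ with labels in $\Sigma$. The teacher either confirms that $L(\Gamma)=L_*$ or returns a counterexample of its choice from $L(\Gamma)\mathbin{\triangle}L_*$. We speak of learning \emph{from a characteristic sample} if $D$ may be any characteristic sample for $\Gamma_*$, and \emph{from queries alone} if $D=\emptyset$.
\end{definition}

\begin{definition}[Time and cost]
At any moment of a run, let $n$ be the sum of $|\Sigma|$, $\|\Gamma_*\|$, the total number of vertices in the initial sample, and the largest number of vertices of a counterexample so far. The \emph{cost} so far is the maximum of the number of queries and the sizes of the hypotheses proposed or output.

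A possibly randomized learner learns a family of systems \emph{in time $f(n)$} if the following holds for every target, permitted sample and teacher. With probability at least $2/3$, it halts with a correct hypothesis, and at every moment its running time is at most $f(n)$. Learning \emph{with cost $f(n)$} is defined in the same way, with no limit on computation.
\end{definition}

\section{Main Results}\label{sec:main}

\begin{theorem}[Characterization]\label{thm:main}
For every class $\cG$ of shapes, the following are equivalent.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\cG$ is logarithmically separable.
\item For every $k$, the FCP systems of width $k$ over $\cG$ are learnable in polynomial time from a characteristic sample.
\item For every $k$, the c-deterministic systems of width $k$ over $\cG$ are learnable in polynomial time from queries alone.
\item For every $k$, the c-deterministic systems of width $k$ over $\cG$ without repeated variables are learnable with polynomial cost from a characteristic sample.
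\end{enumerate}
The hypotheses in \textup{(4)} may have any width and may repeat variables. The learner in \textup{(2)} and \textup{(3)} can be taken to be deterministic, with hypotheses of width $k$.
\end{theorem}

\begin{remark}
Each of (2) and (3) implies (4). Section~\ref{sec:algorithm} proves that (1) implies (2) and (3). Section~\ref{sec:hiding} constructs the hard targets, and Section~\ref{sec:lower} uses them to prove that (4) implies (1).
\end{remark}

\subsection{Learning algorithm}\label{sec:algorithm}

Throughout this subsection $k\ge1$ is fixed, and implicit constants may depend on it. We begin with parsing, which follows Lautemann's method~\cite{Lau}.

\begin{lemma}\label{lem:parse}
Given $\Gamma$ of width $k$ and $G\in L(\Gamma)$, a derivation of $G$, with shared subderivations, can be found in time polynomial in $\|\Gamma\|$, $|G|$ and $2^{\sep_k(G)}$.
\end{lemma}

\begin{proof}
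By Lemma~\ref{lem:sub}, every fragment in a derivation of $G$ belongs to $\Sub_k(G)$. Instantiate each clause in all ways with members of $\Sub_k(G)$, and keep the instances whose head fragment is again in $\Sub_k(G)$. Compute the derivable atoms bottom-up, recording for each the first instance that derives it. There are at most $\|\Gamma\|\,|\Sub_k(G)|^k$ instances. All fragments compared have treewidth less than $2k$, and isomorphism of graphs of bounded treewidth is decidable in polynomial time~\cite{Bod}. Labels and interfaces are handled by the usual gadgets.
\end{proof}

A wrong hypothesis may generate graphs of large separability even if the target does not. The next lemma prevents the teacher from returning such a graph.

\begin{lemma}\label{lem:filter}
Given $\Gamma$ of width $k$ and $s\ge0$, one can construct in time $(2^s\|\Gamma\|)^{O(1)}$ a system $\Gamma^{\le s}$ of width $k$ that generates $\{G\in L(\Gamma)\mid\sep_k(G)\le s\}$.
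\end{lemma}

\begin{proof}
Let $K$ be a fragment of rank at most $k$, and let $X$ be a set of at most $k$ of its vertices. The \emph{trace} of $X$ records:
\begin{itemize}[nosep]
\item the interface positions in $X$, and the number of interior vertices in $X$;
\item the partition of the other interface positions by the components of $K-X$;
\item the number of components of $K-X$ without an interface vertex, truncated at $s+1$.
\end{itemize}
The \emph{profile} of $K$ is the set of all its traces. There are $O(s+1)$ possible traces and $2^{O(s+1)}$ sets of traces.

The trace of $X$ in $H\theta$ is determined by the vertices of $H$ in $X$ and by the traces of $X$ in the substituted copies. Conversely, choose a set of vertices of $H$ and a trace in each copy, so that they agree on the ports and delete at most $k$ vertices in total. This choice is realized by some $X$, because the copies have disjoint interiors even when a variable is repeated. Hence the profile of $H\theta$ is computable from $H$ and the profiles of the $\theta(x_i)$, in time polynomial in $s+1$.

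Introduce a predicate $(q,\Phi)$ for each predicate $q$ and each set $\Phi$ of traces of its rank. For each clause and each assignment of such sets to its variables, include the annotated clause whose head carries the computed profile. By induction on derivations, $(q,\Phi)$ generates exactly the members of $L(q)$ with profile $\Phi$. Finally, let a new start predicate take the union of those annotated start predicates in which no trace has count $s+1$.
\end{proof}

Algorithm~\ref{alg:learn} uses a predicate $\pred C$ for each context candidate $C$. Call an atom $\pred C(K)$ \emph{true} if $C\odot K$ is defined and belongs to $L_*$, and \emph{false} otherwise. This is decided by at most one membership query.

\begin{algorithm}[t]
\caption{Learning algorithm}\label{alg:learn}
\begin{algorithmic}[1]
\Require The alphabet $\Sigma$ and a finite sample $D\subseteq L_*$
\State $\mathcal X\gets\emptyset$
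\Loop
 \State $\mathcal F\gets\{G_\emptyset\}\cup\Sub_k(D)$; \ $s\gets\max(\{0\}\cup\{\sep_k(G)\mid G\in D\})$
 \State $\Gamma\gets$ all clauses of width $k$ over $\Sigma$ and $\{\pred C\mid C\in\mathcal F\}$ that are not in $\mathcal X$
 \State Take $\pred{G_\emptyset}$ as the start predicate and propose $\Gamma^{\le s}$; return it if it is confirmed
 \If{the counterexample $G$ belongs to $L_*$}
  \State Add $G$ to $D$
 \Else
  \State Find a derivation of $G$ in $\Gamma$ by Lemma~\ref{lem:parse}
  \State From the root, move to a child with a false atom as long as there is one
  \State Add the clause of the last node to $\mathcal X$
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Gamma_*$ have width $k$. Suppose that $\Gamma_*$ is c-deterministic, or that it has the FCP and the initial sample is characteristic. Then Algorithm~\ref{alg:learn} identifies $L_*$ in time $(2^sn)^{O(1)}$, where $s$ is the largest value of $\sep_k$ among the positive examples seen so far.
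\end{theorem}

\begin{proof}
On a negative counterexample the root atom is false. The clause added to $\mathcal X$ therefore has an instance with true body atoms and a false head.

If $C$ is a context of a target predicate $q$, then $\pred C(K)$ is true exactly when $K\in L(q)$. Take a target clause and replace each of its predicates by $\pred C$ for a context $C\in\mathcal F$ of that predicate. In every instance of the resulting clause, a true body implies a true head. So this clause never enters $\mathcal X$. It follows that $G\in L(\Gamma)$ whenever $G$ has a target derivation all of whose predicates have contexts in $\mathcal F$.

Consider a positive counterexample $G$. By the preceding paragraph, either $\sep_k(G)>s$, or a target derivation of $G$ uses a predicate with no context in $\mathcal F$. In the first case $s$ increases. The second case is impossible if the initial sample is characteristic. If it occurs for a c-deterministic target, then $\Sub_k(G)$ contains a context of that predicate, and this context now enters $\mathcal F$. Thus there are at most $s+n\le2n$ positive counterexamples.

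By Lemma~\ref{lem:sub}, $|\mathcal F|\le2^sn^{O(1)}$, so there are $(2^sn)^{O(1)}$ candidate clauses. Each negative counterexample adds a new one to $\mathcal X$, which bounds the number of rounds. Each negative counterexample $G$ also satisfies $\sep_k(G)\le s$. Lemmas~\ref{lem:parse} and~\ref{lem:filter} therefore bound the time of a round by $(2^sn)^{O(1)}$. Since $\mathcal F$ changes only finitely often, the algorithm halts, and it halts only with a confirmed hypothesis.
\end{proof}

If the target is over a logarithmically separable class, then $s\le c_k\log(n+2)$. This proves that (1) implies (2) and (3). The learner need not know $\cG$ or $c_k$.

\subsection{Hiding a program among the components}\label{sec:hiding}

We now construct c-deterministic systems that look, to a learner, like programs that read their input many times.

\begin{definition}[Program and cover]
A \emph{program} has coordinates $1,\ldots,r$ with finite value sets $A_1,\ldots,A_r$, and a reading sequence $i_1,\ldots,i_T$ in which every coordinate occurs. It also has a state set $Q$, an initial state $u_0$, and partial maps $\delta_t:Q\times A_{i_t}\to Q$ for $t\in[T]$. It has \emph{capacity} $m$ if $Q$ and all $A_i$ have at most $m$ elements.

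A word $a_1\cdots a_T$ with $a_t\in A_{i_t}$ is \emph{accepted} if all $T$ steps from $u_0$ are defined. An input $y\in\prod_iA_i$ is accepted if the word $y_{i_1}\cdots y_{i_T}$ is. Let $Y$ be the set of accepted inputs, which we assume to be nonempty.

A set $Y_0\subseteq Y$ is a \emph{cover} if the following holds for each accepted word $a_1\cdots a_T$ and each $t$. Some member of $Y_0$ reaches the same state as the word just before step $t$, and some member of $Y_0$ has value $a_t$ at coordinate $i_t$.
\end{definition}

Fix a program of capacity $m$ and an integer $R\ge2$. The \emph{cells} are the $\sigma=TR$ pairs $(t,\rho)\in[T]\times[R]$, and the cell $(t,\rho)$ \emph{belongs to} coordinate $i_t$. An \emph{assignment} $z$ gives each cell a value of its coordinate. For an input $y$, the assignment $\hat y$ gives the value $y_i$ to all cells of coordinate $i$.

\begin{definition}[Layouts]
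A \emph{layout} represents each assignment $z$ by a graph $G[z]$. All these graphs have the same $N$ vertices and the same edges, and all edges have one label. The vertex set is partitioned into a set $B$, listed in a fixed order, and one set $U_j$ for each cell $j$. Each cell has a \emph{tag}, a connected subgraph inside $U_j$. We use three layouts.

For the \emph{named layout}, take a shape $G$ of treewidth less than $k$ and a set $B$ of at most $k$ vertices such that $G-B$ has at least $\sigma$ components. Distribute the components into nonempty sets $U_j$, and choose $v_j\in U_j$. Label $v_j$ by $(v_j,z_j)$, and label every other vertex by its own name. The tag of $j$ is the vertex $v_j$.

For the two \emph{path layouts}, choose distinct binary words $w_{j,a}$ of length $\lceil\log(\sigma m)\rceil$, one for each cell $j$ and value $a$. The \emph{leg} of $j$ is a path whose vertex labels spell $\#\,w_{j,z_j}\$$. Its tag is the leg without the vertex labeled $\#$. In the \emph{forest layout}, $G[z]$ is the disjoint union of the legs and $B=\emptyset$. In the \emph{tree layout}, the vertices labeled $\#$ are identified to a single vertex, which forms $B$. In both, $U_j$ is the leg of $j$ minus $B$.
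\end{definition}

The \emph{piece} of $j$ is the subgraph induced by $B\cup U_j$. Fix for each piece a rooted tree decomposition with $O(N)$ nodes and at most two children per node. In the named layout we put $B$ into every bag, so that bags have at most $2k$ vertices. In the path layouts the bags are the edges of the leg, with the root at the end labeled $\#$. Each decomposition node gives a cut of $G[z]$. Its inner fragment is induced by the bags at or below the node. Its interface is the intersection of its bag with the parent bag, or $B$ at the root.

Call these cuts \emph{admissible}, and also the cuts $(B,\bigcup_{j\in I}U_j)$ for sets $I$ of cells.

\begin{lemma}\label{lem:rigid}
Each layout has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If a subgraph of $G[z]$ is isomorphic to the tag of cell $j$ with value $a$, then $z_j=a$ and the subgraph is the tag of $j$.
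\item Let $C$ be the outer fragment of an admissible cut of $G[z]$. If $C\odot K\cong G[z']$, then $K$ is isomorphic to the inner fragment of the same cut of $G[z']$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate in the named layout. In a path layout, deleting the vertices labeled $\#$ leaves exactly the tags. They are disjoint paths of equal length, oriented by $\$$, and each spells a word that determines its cell and value.

For (b), it suffices to show that every label-preserving embedding of $C$ into $G[z']$ is the identity on vertices. Then $K$ must supply exactly the remaining vertices and edges, as $C$ has no edge within its interface. In the named layout the labels force the identity. In a path layout, each complete leg of $C$ is fixed by (a), and the center of the tree is fixed by its label. If $C$ has an incomplete leg, then it contains all other legs. The incomplete leg is an initial segment starting at $\#$, and so has only one possible image.
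\end{proof}

\begin{definition}[Secret grouping]
A \emph{secret} is a tuple $\pi=(\pi_1,\ldots,\pi_R)$ of permutations of $[T]$ with $i_{\pi_\rho(t)}=i_t$ for all $t$ and $\rho$. Put $j(t,\rho)=(\pi_\rho(t),\rho)$. \emph{Group} $t$ consists of the cells $j(t,1),\ldots,j(t,R)$. The groups partition the cells.

Let $L_\pi$ be the set of all $G[z]$ such that $z$ takes a single value $a_t$ on each group $t$ and the word $a_1\cdots a_T$ is accepted. Let $L_0=\{G[\hat y]\mid y\in Y\}$. Then $L_0\subseteq L_\pi$ for every $\pi$.
\end{definition}

\begin{lemma}\label{lem:hide}
For each fixed graph $G'$ and a uniformly random secret $\pi$,
\[
\Pr[\,G'\in L_\pi\mathbin{\triangle}L_0\,]\le2^{1-R}.
\]
\end{lemma}

\begin{proof}
We may assume $G'\cong G[z]$, where $z$ is unique by Lemma~\ref{lem:rigid}(a). If $z=\hat y$ for some input $y$, the two languages agree on $G'$. Otherwise $z$ is not constant on the cells of some coordinate $i$. Put $S=\{t\mid i_t=i\}$. Membership in $L_\pi$ requires, for each $\rho\ge2$, that
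\begin{equation}\label{eq:match}
z_{(\pi_\rho(t),\rho)}=z_{(\pi_1(t),1)}\qquad\text{for all }t\in S.
\end{equation}
Fix $\pi_1$. If the right side does not depend on $t$, these conditions would make $z$ constant on $S\times[R]$, so they cannot all hold. Otherwise choose $t,t'\in S$ with different right sides. Exchanging $\pi_\rho(t)$ and $\pi_\rho(t')$ maps the permutations satisfying~\eqref{eq:match} injectively to permutations violating it. Each of the $R-1$ independent conditions thus has probability at most $1/2$.
\end{proof}

\begin{lemma}\label{lem:target}
For every secret $\pi$, the language $L_\pi$ is generated by a c-deterministic system $\Gamma_\pi$ without repeated variables. It has width $\max(2k,3)$ in the named layout and width $3$ in the path layouts. For fixed $k$, its size is $O(N^2m^2)$. If $Y_0$ is a cover, then $D=\{G[\hat y]\mid y\in Y_0\}$ is characteristic for every $\Gamma_\pi$.
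\end{lemma}

\begin{proof}
Write $q\leftarrow q_1\oplus\cdots\oplus q_\ell$ for the clause whose head pattern has vertex set and interface $B$, with $\ell$ hyperedges on $B$ carrying distinct variables. For each transition $\delta_t(u,a)=u'$ used by an accepted word, take the clauses
\begin{align*}
q_{t,u}&\leftarrow b_{j(t,1),a}\oplus e_{t,2,a}\oplus q_{t+1,u'},\\
e_{t,\rho,a}&\leftarrow b_{j(t,\rho),a}\oplus e_{t,\rho+1,a}\qquad(2\le\rho\le R).
\end{align*}
The last term is omitted when $t=T$ in the first line, and when $\rho=R$ in the second. The start predicate $\start$ calls $q_{1,u_0}$ and forgets the interface.

Each predicate $b_{j,a}$ used here generates just the piece of $j$ with value $a$. For this we use one predicate and one clause per node of its tree decomposition. The head pattern is the subgraph induced by the bag, with one hyperedge per child. There are $O(Tm^2+\sigma mN)$ clauses in all, and $T\le\sigma\le N$. This gives the bounds on width and size.

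By downward induction on $t$, the predicate $q_{t,u}$ generates the unions of the pieces of groups $t,\ldots,T$ in which each group has a single value and these values can be read from $u$ to the end. Hence $L(\Gamma_\pi)=L_\pi$. Every other non-start predicate generates a single fragment.

Consider a non-root node in a derivation of $G[z]$. Its fragment and its complement $C$ are the inner and outer fragments of an admissible cut. If its predicate is $q_{t,u}$, then $C$ contains the tags of groups $1,\ldots,t-1$, whose values lead to $u$. By Lemma~\ref{lem:rigid}, $C\odot K\in L_\pi$ exactly when $K$ consists of the remaining groups with values that can be read from $u$ to the end. Thus $C$ is a context of $q_{t,u}$.

For any other predicate, $C$ contains the tag of at least one cell of every group. Indeed, an $e$-node of group $t$ leaves out the cell $j(t,1)$, and a node within a piece involves only one of the $R\ge2$ cells of a group. So $C\odot K\cong G[z']\in L_\pi$ forces $z'=z$ by Lemma~\ref{lem:rigid}(a). By part (b), $K$ is the single fragment generated by the predicate. This proves c-determinism.

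Finally, the definition of a cover ensures that every predicate occurs in the derivation of a member of $D$. The complement of that occurrence is a context, so $D$ is characteristic.
\end{proof}

\subsection{The unconditional lower bound}\label{sec:lower}

We apply the construction to a Reed--Solomon code. Let $\kappa\ge4$ be an integer and $p>4\kappa$ a prime, and put
\[
Y=\{(f(1),\ldots,f(4\kappa))\mid f\in\mathbb F_p[X],\ \deg f<\kappa\}.
\]
Then $|Y|=p^\kappa$, and two members that agree on $\kappa$ coordinates are equal.

The code is defined by $3\kappa$ linear equations. Our program checks them in turn, reading all $4\kappa$ coordinates for each equation and keeping the partial sum as its state. The last step for an equation is defined only if the sum becomes zero. Thus $T=12\kappa^2$ and the capacity is $p$. Delete all transitions that no member of $Y$ uses, and choose one member of $Y$ for each remaining transition. This gives a cover with at most $Tp^2$ members. Let $D$ be the corresponding sample, and set
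\[
R=\lceil\kappa\log p\rceil,\qquad\text{so that}\qquad\sigma=12\kappa^2\lceil\kappa\log p\rceil .
\]
Each coordinate has exactly $\sigma/(4\kappa)$ cells. Consequently,
\begin{equation}\label{eq:code}
\text{if $y,y'\in Y$ and $\hat y,\hat y'$ agree on at least $\sigma/4$ cells, then $y=y'$.}
\end{equation}

\begin{lemma}\label{lem:size}
Let $\Gamma$ be an FICS such that $L(\Gamma)$ and $L_0$ agree on all graphs with at most $2N$ vertices. In the path layouts, assume also that $\Gamma$ has width less than $\sigma/4$. Then $\|\Gamma\|\ge p^{\kappa/2}$.
\end{lemma}

\begin{proof}
For each $y\in Y$ fix a derivation of $G[\hat y]$ in $\Gamma$. The \emph{weight} of a node is the number of tags contained in its interior. The root has weight $\sigma$. Choose a node $\alpha_y$ of weight greater than $\sigma/2$ whose children all have weight at most $\sigma/2$, and let $\gamma$ be its clause. We assign a signature to $y$ and show that it determines $y$.

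Suppose first that at least $\sigma/4$ tags meet the frame of $\alpha_y$. Tags are disjoint, so the width assumption excludes the path layouts. These tags are therefore labeled vertices of the head pattern of $\gamma$. Let the signature be $\gamma$. By~\eqref{eq:code}, it determines $y$.

Now suppose that fewer than $\sigma/4$ tags meet the frame. Tags are connected, so a tag that avoids the frame and meets the interior of a child is contained in that interior. The weights of the children thus sum to more than $\sigma/4$. There is an interval $I$ of children with total weight between $\sigma/4$ and $\sigma/2$: take one child of weight at least $\sigma/4$ if there is one, and otherwise the shortest initial interval of weight at least $\sigma/4$. Let the signature be $(\gamma,I)$. Call the tags in the interiors of these children \emph{inner}, and call the other tags that avoid the frame \emph{outer}. There are at least $\sigma/4$ tags of each kind.

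Let $y$ and $y'$ have the same signature $(\gamma,I)$. A node of positive weight never corresponds to a repeated variable of its parent's clause. Otherwise the derived graph would contain two disjoint copies of a tag, contrary to Lemma~\ref{lem:rigid}(a). In the derivation for $y'$, consider those children of $\alpha_{y'}$ in $I$ whose variables are not repeated in $\gamma$. Replace their subtrees by the corresponding subtrees below $\alpha_y$, and recompute the fragments on the path to the root.

The result is a derivation. All nodes on that path had positive weight, so the value of no repeated variable has changed. All gluings are defined, since the labels of the ports are prescribed by the clauses and all edges have one label. The derived graph has at most $2N$ vertices, and hence is $G[\hat y'']$ for some $y''\in Y$. It contains the inner tags of $y$ and the outer tags of $y'$. Lemma~\ref{lem:rigid}(a) and~\eqref{eq:code} give $y=y''=y'$.

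A clause with $\ell$ body atoms has at most $(\ell+1)^2$ signatures. Therefore $p^\kappa=|Y|\le\|\Gamma\|^2$.
\end{proof}

\begin{lemma}\label{lem:adversary}
Let $M<p^{\kappa/2}$. Consider any learner, restricted in the path layouts to hypotheses of width less than $\sigma/4$. There are a secret $\pi$ and a teacher for $L_\pi$ such that, on the sample $D$, the following holds with probability greater than $1/2$. As long as its cost is at most $M$, the learner outputs no correct hypothesis and receives no counterexample with more than $2N$ vertices.
\end{lemma}

\begin{proof}
For each permitted hypothesis $\Gamma$ of size at most $M$, Lemma~\ref{lem:size} gives a graph $W(\Gamma)\in L(\Gamma)\mathbin{\triangle}L_0$ with at most $2N$ vertices. The teacher for $L_\pi$ returns $W(\Gamma)$ whenever this is a counterexample for $L_\pi$. Otherwise it gives any correct answer.

Fix the random bits of the learner. Simulate it on $D$, answering membership queries according to $L_0$ and equivalence queries by $W(\Gamma)$, as long as its cost is at most $M$. The simulation does not depend on $\pi$. It involves at most $M+1$ graphs: one for each query, and $W(\Gamma)$ for a final output $\Gamma$. If none of them lies in $L_\pi\mathbin{\triangle}L_0$, then the simulation is the actual run against the teacher for $L_\pi$, and any output is wrong. By Lemma~\ref{lem:hide}, this fails for a random $\pi$ with probability at most
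\[
(M+1)\,2^{1-R}\le4p^{-\kappa/2}<1/2 .
\]
Averaging over the random bits yields a single secret with the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show that (4) implies (1). Suppose that (1) fails. Then, for some $k$, the ratio $\sep_k(G)/\log(|G|+2)$ is unbounded on the members of $\cG$ of treewidth less than $k$. Suppose also that a learner for width $\max(2k,3)$ has cost $n^c$, where $c\ge1$ is an integer. Put $\kappa=12c$.

For a shape with $N$ vertices, choose a prime $p$ with $N\le p\le2N$. Since $\kappa$ is fixed, $\sigma=O(\log N)$. There are therefore arbitrarily large $G\in\cG$ of treewidth less than $k$ with $\sep_k(G)\ge\sigma$. Use the named layout on such a shape. By Lemma~\ref{lem:target}, every $\Gamma_\pi$ is a permitted target over $\cG$, and $D$ is characteristic for it.

The alphabet has size $O(N^2)$, and both $\|\Gamma_\pi\|$ and the total size of $D$ are $O(N^4)$. For large $N$ we thus have $n\le N^5$ as long as counterexamples have at most $2N$ vertices. Since $N^{5c}<p^{\kappa/2}$, Lemma~\ref{lem:adversary} applies with $M=N^{5c}$. With probability greater than $1/2$, the learner exceeds its cost bound or fails to output a correct hypothesis. This is a contradiction.
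\end{proof}

\begin{corollary}\label{cor:classes}
The conditions of Theorem~\ref{thm:main} hold for Hamiltonian graphs and for $3$-connected planar graphs. They fail for stars and for factor-critical graphs. For the connected graphs $G$ of maximum degree at most $\Delta(|G|)$, they hold if and only if $\Delta(N)=O(\log N)$.
\end{corollary}

\begin{proof}
A Hamiltonian graph has $\sep_k\le k$. Suppose that deleting a set $B$ from a $3$-connected planar graph leaves $\ell\ge2$ components. Each has at least three neighbors in $B$. Contracting the components gives a bipartite planar minor with $\ell+|B|$ vertices and at least $3\ell$ edges, so $\ell\le2|B|$.

Stars, and the factor-critical graphs formed by triangles sharing one vertex, have treewidth at most two and a vertex whose deletion leaves linearly many components.

A connected graph of maximum degree $\Delta$ has $\sep_k\le k\Delta+1$. Conversely, for $2\le\Delta<N$ there is an $N$-vertex tree of maximum degree exactly $\Delta$, and it has $\sep_1=\Delta$.
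\end{proof}

The named layout uses a growing alphabet. The path layouts show that the dependence on the degree does not come from this freedom.

\begin{theorem}[Optimal dependence on the degree]\label{thm:degree}
If all graphs of $L_*$ are connected and have maximum degree at most $\Delta$, the time in Theorem~\ref{thm:upper} is $2^{O(\Delta)}n^{O(1)}$.

Conversely, consider the c-deterministic systems of width $3$ without repeated variables, with four vertex labels and one edge label. No learner with hypotheses of bounded width learns, from a characteristic sample,
\begin{enumerate}[label=\textup{(\alph*)}]
\item those that generate trees of maximum degree at most $\Delta$, for all $\Delta$, with cost $2^{o(\Delta)}n^{O(1)}$; or
\item those that generate disjoint unions of paths, with cost $n^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from $\sep_k\le k\Delta+1$. For the others, let the exponent of $n$ be an integer $c\ge1$, put $\kappa=12c$, and let $p$ tend to infinity. Use the tree layout for (a) and the forest layout for (b). Then $\sigma=\Theta(\log p)$, so $\sigma/4$ eventually exceeds the width of the hypotheses. Also $N=O(\log^2p)$, so $n\le p^3$ as long as counterexamples have at most $2N$ vertices. In the tree layout $\Delta=\sigma$, and hence $2^{o(\Delta)}\le p$ for large $p$. Lemma~\ref{lem:adversary} with $M=p^{3c+1}<p^{\kappa/2}$ gives a contradiction.
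\end{proof}

\subsection{Arbitrary hypothesis representations}\label{sec:crypto}

A learner that may propose linear equations could learn the codes used above. We now show that, under a cryptographic assumption, other representations do not help in general. A hypothesis representation is \emph{polynomially evaluable} if hypotheses are binary strings and one can decide in polynomial time whether a given hypothesis contains a given graph.

\begin{assumption}[Local generator]\label{ass:prg}
There are a constant $d$ and maps $g_\nu:\{0,1\}^\nu\to\{0,1\}^{\nu^2}$ such that each output bit depends on at most $d$ input bits, and polynomial-size circuits distinguish $g_\nu(x)$, for uniform $x$, from a uniform string with only negligible advantage.
\end{assumption}

Any stretch $\nu^{1+\varepsilon}$ gives stretch $\nu^2$ after a constant number of compositions. So this is the usual assumption of a polynomial-stretch generator in $\mathrm{NC}^0$; see~\cite{Gol,JLS}. Daniely and Vardi~\cite{DV} used local generators to prove hardness of learning from random examples. Since our learner chooses its examples, we first apply the tree construction of Goldreich, Goldwasser and Micali~\cite{GGM}.

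Split $g_\nu(x)$ into $\nu$ blocks $g^1(x),\ldots,g^\nu(x)$ of length $\nu$. For a constant $\eta\ge1$, define $F_x:[\nu]^\eta\to\{0,1\}$ by
\[
F_x(y_1,\ldots,y_\eta)=\text{the first bit of }g^{y_\eta}(\cdots g^{y_1}(x)\cdots).
\]
The whole table of $F_x$ is computed by polynomially many applications of $g_\nu$. Replacing their outputs by uniform strings one at a time, from the root down, shows that the table is pseudorandom against polynomial-size circuits.

\begin{lemma}\label{lem:prf}
Fix $d$ and $\eta$. For each $x$ there is a program with $O(1)$ steps and capacity $O(\nu)$ that has inputs $(y_0,y_1,\ldots,y_\eta)\in(Q\cup\{*\})\times[\nu]^\eta$ and accepts exactly when
\[
y_0\ne*\qquad\text{or}\qquad F_x(y_1,\ldots,y_\eta)=1 .
\]
Its state set $Q$ and reading sequence do not depend on $x$. The inputs $(u,a,\ldots,a)$ with $u\in Q$ and $a\in[\nu]$, together with any one accepted input with $y_0=*$, form a cover.
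\end{lemma}

\begin{proof}
Put $x^{0}=x$ and $x^{e}=g^{y_e}(x^{e-1})$. Bit $v$ of $x^e$ is a function of $d$ bits of $x^{e-1}$. Both this function and the positions of its arguments are determined by $(v,y_e)$. So $F_x(y_1,\ldots,y_\eta)$ is the value of a formula on the complete $d$-ary tree of depth $\eta$.

The program treats the constantly many nodes of this tree in turn. For each, it starts with position $v=1$ and follows the path to the node, reading $y_\eta,y_{\eta-1},\ldots$ and updating $v\in[\nu]$. At an internal node it reads the next coordinate and records the truth table of the gate. At a leaf it records bit $v$ of $x$. This takes $O(1)$ steps and $O(\nu)$ states, and the final state determines the value of $F_x$. We take all these transition maps to be total.

Before each of these steps, insert a step that reads $y_0$. It sets the state to $y_0$ if $y_0\in Q$, and does nothing if $y_0=*$. Append a last step that reads $y_0$ and is defined exactly when $y_0\ne*$ or the state indicates the value $1$. The accepted inputs are as claimed.

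The input $(u,a,\ldots,a)$ is in state $u$ before each original step, and then takes the transition of that step from $u$ on $a$. These inputs therefore reach every state that any word can reach before any step. They also show every value of every coordinate except $y_0=*$, which the additional input supplies.
\end{proof}

\begin{theorem}[Representation independence]\label{thm:crypto}
Under Assumption~\ref{ass:prg}, conditions \textup{(1)}, \textup{(2)} and \textup{(3)} of Theorem~\ref{thm:main} remain equivalent when the learner may use any polynomially evaluable hypothesis representation. Parts \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:degree} also hold for all such learners, with time in place of cost.
\end{theorem}

\begin{proof}
The hypotheses of Algorithm~\ref{alg:learn} become polynomially evaluable when $2^s$ is appended in unary. One rejects graphs with $\sep_k>s$ or treewidth at least $k$, and runs the procedure of Lemma~\ref{lem:parse} on the others. So only the lower bounds need proof.

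Suppose that $\cG$ is not logarithmically separable, as witnessed by $k$. Suppose also that a learner for the c-deterministic systems of width $\max(2k,3)$ over $\cG$ runs in time $n^c$ from a characteristic sample, where $c\ge1$ is an integer. Put
\[
\eta=5c+1,\qquad M=\nu^{5c},\qquad R=\lceil\eta\log\nu\rceil,
\]
and use the programs of Lemma~\ref{lem:prf}. Then $\sigma=O(\log\nu)$. For infinitely many $\nu$, the named layout can therefore be built on a member of $\cG$ with $N=\nu$ vertices. The layout does not depend on $x$. By Lemma~\ref{lem:target}, for large $\nu$ we have $n\le\nu^5$ as long as all counterexamples have the form $G[\hat y]$.

We describe a test for a table $f:[\nu]^\eta\to\{0,1\}$. If $f$ is identically zero, reject. Otherwise put
\[
L_f=\{G[\hat y]\mid y_0\ne*\text{ or }f(y_1,\ldots,y_\eta)=1\},
\]
and form the sample of Lemma~\ref{lem:prf} from the first entry of $f$ that equals $1$. Run the learner for $M$ steps, answering membership queries according to $L_f$. Compare each hypothesis, proposed or output, with $L_f$ on all the $O(\nu^{\eta+1})$ graphs $G[\hat y]$. Accept if there is no disagreement. Otherwise answer an equivalence query by the first disagreement. Reject if the run ends without acceptance. With the layout built in, this test is a randomized circuit of size polynomial in $\nu$.

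Let $f$ be uniform. A hypothesis that causes acceptance has at most $M$ bits and determines $f$. The test accepts with probability at most $2^{M+1}/2^{\nu^\eta}=o(1)$.

Let $f=F_x$ for uniform $x$. By pseudorandomness, $f$ is nonzero with probability $1-o(1)$, and then $L_f=L_0$. Take a random secret $\pi$ and a teacher for $L_\pi$ that returns the first counterexample of the form $G[\hat y]$ whenever there is one. With probability at least $2/3$, the learner produces within $M$ steps a hypothesis with no such counterexample. Since $L_\pi$ and $L_0$ agree on all $G[\hat y]$, the test follows this run unless one of its membership queries lies in $L_\pi\mathbin{\triangle}L_0$. The queries of the test are independent of $\pi$, so by Lemma~\ref{lem:hide} this has probability at most $M2^{1-R}=o(1)$. The test thus accepts with probability at least $2/3-o(1)$ for infinitely many $\nu$, contradicting Assumption~\ref{ass:prg}.

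For (a) and (b), use the tree and forest layouts with the same parameters. Then $N=O(\log^2\nu)$, $n\le\nu^3$ and $2^{o(\Delta)}\le\nu$ for large $\nu$. The assumed running time is again at most $M$, and the same test applies.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have characterized the classes of graphs on which fixed-interface clause systems with the finite context property can be learned in polynomial time with queries. What matters is the number of components left by a small separator. If it is logarithmic, the contexts can be enumerated and learning is polynomial. If it is not, every learner that proposes clause systems has superpolynomial cost, even when its sample contains all the contexts it needs. Bounded degree is thus not necessary, and without connectivity it is not sufficient.

Two questions remain. First, the characterization treats the alphabet as part of the input. Over a fixed alphabet we have determined the dependence on the degree, but not the boundary for every class. Components may then be isomorphic, as in stars, and the number of distinct fragments may be small although the separability is large. Second, our lower bounds use a sample that reveals nothing about the secret grouping. It would be useful to know which natural assumptions on the source of positive examples let a learner recover such a grouping efficiently.

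\end{document}
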